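\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\floatstyle{ruled}
\newfloat{procedure}{htb}{lop}
\floatname{procedure}{Procedure}
\renewcommand{\theprocedure}{P\arabic{procedure}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{A Simpler Analysis of Approximate\\ DNF Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the models of a formula in Disjunctive Normal Form (DNF) is a basic task in probabilistic reasoning, and in general one must settle for an approximation. Burkhardt, Harris and Schmitt recently gave a Monte Carlo algorithm that scans the clauses in the same order in every trial, and they bounded its error, work and randomness.

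We give a simpler, self-contained proof of these bounds for the same algorithm. The whole cost of a scan is charged to one event: that the scan reaches the clause from which the assignment was sampled. The proof needs no coupling of permutations, entropy estimate or randomness-recycling sampler. It also shows that a simpler trial removes the logarithmic overhead from the work bound.
\end{abstract}

\section{Introduction}

In \emph{DNF model counting} we are given a formula $\Phi$ in disjunctive normal form, and we ask for the probability $\mu$ that a random assignment satisfies it. The problem arises in probabilistic databases \citep{DS} and network reliability \citep{Karger}. Exact computation is \#P-hard \citep{Valiant}, so the usual goal is an \emph{$(\eps,\delta)$ approximation}, meaning an estimate $\hat\mu$ with
\[
\Pr\bigl(|\hat\mu-\mu|\le\eps\mu\bigr)\ge 1-\delta .
\]

\citet{KL} achieved this in polynomial time, and \citet{KLM} gave a faster algorithm, known as KLM. Later approaches use hashing \citep{CMV} or streaming techniques \citep{Pepin}. KLM draws a new random clause at every step. The \emph{Main Algorithm} of \citet{BHS}, whose paper we call BHS, instead draws one ordering of the clauses and keeps it for the whole run. This saves random bits and allows sequential memory access.

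Suppose that $\Phi$ has $n$ variables and $m$ clauses of average width $w$, and that all variable weights lie in $[b,1-b]$. Let $p$ be the ratio of $\mu$ to the sum of the clause probabilities. The main result of BHS (their Theorems 3 and 5) is that the algorithm gives an $(\eps,\delta)$ approximation with expected work $O(mw\log(2/p)\,T)$, using
\[
O\bigl(\min\{n/p,\ m\log(2/p)\log(1/b)\}\,T+m\log m\bigr)
\]
random bits in expectation, where $T=\Theta(\log(1/\delta)/\eps^2)$. Theirs is the only earlier proof we know of.

Our contribution is a simpler proof of this result, which appears below as Theorems~\ref{thm:pac} and~\ref{thm:main}. BHS bound, for every clause, the probability that a trial examines it at a random step of the ordering. We follow only the clause $C_s$ from which the trial's assignment was sampled. If $r$ clauses remain and $C_s$ is among them, then the next clause has expected width $O(mw/r)$, and it equals $C_s$ with probability $\Omega(1/r)$. The factor $r$ cancels, so
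\[
\E[\text{work of the scan}]\le O(mw)\cdot\Pr(\text{the scan reaches }C_s).
\]
For \emph{every} ordering, a harmonic sum bounds the last probability by $p(2+\log(1/p))$. To save random bits, we check each clause with a single uniform number whose digits are drawn on demand. Table~\ref{tab:proofs} shows what these arguments replace.

\begin{table}[ht]
\small\centering
\caption{Ingredients of the two proofs.}
\label{tab:proofs}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{1.6cm}p{5.1cm}p{4.1cm}}
\toprule
 & BHS & This paper\\
\midrule
Cost of a scan & Separate totals for heuristic and random steps (Prop.~7), coupling with a uniform permutation (Prop.~10), Jensen's inequality & A one-step inequality (Lemma~\ref{lem:charge}) and a harmonic sum (Lemma~\ref{lem:rank})\\
Bits per clause & An entropy inequality proved by induction and calculus (Lemma~8), and the sampler of \citet{DHS} (Lemma~9) & Reading one uniform number to relative precision $b$ (Lemma~\ref{lem:check})\\
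Error & Two binomial tail bounds, with rounding and monotonicity & One moment generating function (Theorem~\ref{thm:pac})\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The algorithm is due to BHS, as are its success probability, the comparison between the width of a heuristic choice and the average width, and the passage from one trial to a full run. The sample space is that of \citet{KL}, and stopping after a fixed number of successes follows \citet{DKLR}. The tail estimate is a standard calculation, taken from \citet{Janson}. Drawing digits on demand goes back to \citet{KY} and \citet{HH}; see \citet{BF} for the closely related case of geometric variables.

\section{Preliminaries and notation}

We use the notation of BHS. A \emph{clause} is a non-empty, non-contradictory conjunction of literals, and $\Phi$ is the disjunction of a set of $m$ clauses. The \emph{width} $W(C)$ is the number of literals in $C$. A function on clauses is extended to sets of clauses by summation, and $w=W(\Phi)/m$. We assume that each of the $n$ variables occurs in some clause, so $n\le mw$. Since the clauses are distinct, $m\le 3^n$.

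Each variable $v$ has a weight $\rho(v)\in[0,1]$, and $\rho(\neg v)=1-\rho(v)$. The weight $\rho$ of a clause or an assignment is the product of the weights of its literals. Then $\mu=\sum_{\alpha\models\Phi}\rho(\alpha)$. We assume $\mu>0$ and put $p=\mu/\rho(\Phi)$. Every clause has $\rho(C)\le\mu\le\rho(\Phi)$, so
\begin{equation}\label{eq:p}
\rho(C)/\rho(\Phi)\le p\qquad\text{and}\qquad 1/m\le p\le 1 .
\end{equation}
Any bound that mentions $b\in(0,1/2]$ assumes that all $\rho(v)$ lie in $[b,1-b]$.

As in BHS, arithmetic operations have unit cost. So does reading a word of $O(\log m)$ random bits. The \emph{randomness complexity} counts individual fair bits. Logarithms are natural unless a base is shown.

\section{Lazy Monte Carlo Sampling}

The Karp--Luby experiment picks a clause $C_s$ with probability $\rho(C_s)/\rho(\Phi)$, makes its literals true, and draws the other variables independently according to $\rho$. Call the resulting assignment $\nu$. For every assignment $\alpha$ and every clause $C$ that it satisfies,
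\begin{equation}\label{eq:KL}
\Pr(C_s=C,\ \nu=\alpha)=\rho(\alpha)/\rho(\Phi).
\end{equation}

We generate $\nu$ only as needed, using uniform numbers $U\in(0,1)$ that are themselves generated as needed. The binary digits drawn so far confine $U$ to an open dyadic interval. To \emph{compare} $U$ with a number $\theta$, we draw further digits until this interval excludes $\theta$. Each new digit does so with probability at least $1/2$. Hence, whatever has happened before, a comparison takes at most two new bits and $O(1)$ work in expectation.

\begin{procedure}[ht]
\caption{Checking a clause}
\begin{algorithmic}[1]
\REQUIRE Clause $C$ and partial assignment $\nu$.
\STATE \textbf{if} a literal of $C$ is already false \textbf{then return} false
\STATE Let $a_1,\dots,a_k$ be the unassigned literals of $C$. Take a fresh $U$ and set $\theta_0\gets1$.
\FOR{$i=1$ \TO $k$}
\STATE $\theta_i\gets\theta_{i-1}\,\rho(a_i)$
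\STATE \textbf{if} $U<\theta_i$ \textbf{then} make $a_i$ true \textbf{else} make $a_i$ false and \textbf{return} false
\ENDFOR
\RETURN true
\end{algorithmic}
\end{procedure}

Given that Procedure P0 arrives at $a_i$, the number $U$ is uniform on $(0,\theta_{i-1})$, so $a_i$ becomes true with probability $\rho(a_i)$. The values revealed by successive calls therefore have the same joint distribution as if they were read from a complete assignment $\nu$ drawn in advance.

\begin{lemma}\label{lem:check}
Conditioned on everything before it, a call to P0 takes $O(W(C))$ work and at most $\lceil\log_2(1/b)\rceil+4$ random bits in expectation. All calls on one assignment $\nu$ together take at most $2n$ random bits in expectation.
\end{lemma}
\begin{proof}
Each comparison assigns a new variable, so there are at most $W(C)$ comparisons in one call and at most $n$ in all. This gives the work bound and the bound $2n$.

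For the remaining bound, it suffices to count the digits needed to compare $U$ with all of $\theta_1,\dots,\theta_k$. Read $U$ up to its first digit $1$, which takes two digits in expectation, and then read $\lceil\log_2(1/b)\rceil$ more. This confines $U$ to an interval $(x,x+h)$ with $h\le bx$. If $\theta_i$ lies in this interval, then every later $\theta_j$ is at most $(1-b)\theta_i<(1-b)(1+b)x<x$. So at most one comparison is still undecided, and it takes at most two more digits in expectation.
\end{proof}

\section{Main Algorithm}

We now recall the algorithm of BHS. For $t<1$ write
\[
f(t)=\frac{e^{-t/(1-t)}}{1-t}.
\]
One pass through the while loop is a \emph{trial}, and the trial \emph{succeeds} if it increases $Y$. BHS implement a clause check by sampling up to the first false literal (their Lemma 9), and P0 does the same.

\begin{algorithm}[ht]
\caption{Main Algorithm of BHS}
\begin{algorithmic}[1]
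\REQUIRE Formula $\Phi$, weights $\rho$, and parameters $\eps,\delta$.
\STATE Let $T$ be the least positive integer with $f(\eps)^T+f(-\eps)^T\le\delta$.
\STATE Generate $\pi$ by Procedure P1 and set up the data structures of Section~\ref{sec:data}.
\STATE $Y\gets0$; $N\gets0$
\WHILE{$Y<T$}
\STATE Pick $C_s$ with probability $\rho(C_s)/\rho(\Phi)$, and start a new partial assignment $\nu$ consisting of its literals.
\STATE\label{line:R} Draw a positive integer $R$ with $\Pr(R\ge r)=1/r$, and set $\ell\gets1$.
\FOR{$C\in\Phi\setminus\{C_s\}$ in the order $\pi$, as long as $\ell\le R$}
\STATE \textbf{if} P0 finds $C$ true \textbf{then} $\ell\gets\ell+1$
\ENDFOR
\STATE\label{line:Y} \textbf{if} $\ell\le R$ \textbf{then} $Y\gets Y+1$
\STATE $N\gets N+1$
\ENDWHILE
\RETURN $\hat\mu=\rho(\Phi)\,T/N$
\end{algorithmic}
\end{algorithm}

The ordering $\pi$ mixes an arbitrary heuristic ordering $\pi_{\mathrm h}$ with random choices, at a constant rate $\beta\in[0,1)$. Implied constants may depend on $\beta$. The restriction $\beta<1$ is implicit in the proof in BHS, and Section~\ref{sec:disc} shows that it is necessary.

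\begin{procedure}[ht]
\caption{Ordering the clauses}
\begin{algorithmic}[1]
\REQUIRE Formula $\Phi$ and ordering $\pi_{\mathrm h}$.
\STATE $\cC\gets\Phi$
\FOR{$j=1$ \TO $m$}
\STATE Let $H$ be the first clause of $\cC$ under $\pi_{\mathrm h}$, and let $q=\beta\min\bigl\{1,\frac{W(\cC)}{|\cC|\,W(H)}\bigr\}$.
\STATE With probability $q$ take $\pi(j)=H$; otherwise draw $\pi(j)$ uniformly from $\cC$.
\STATE Remove $\pi(j)$ from $\cC$.
\ENDFOR
\end{algorithmic}
\end{procedure}

\section{Analysis of the Algorithm}

In analyzing a trial we regard $\nu$ as complete, so that the triple $(C_s,\nu,R)$ is independent of $\pi$. Say that the trial \emph{reaches} $\pi(j)$ if fewer than $R$ clauses of $\{\pi(1),\dots,\pi(j-1)\}\setminus\{C_s\}$ are true. The reached clauses form a prefix $\cS$ of $\pi$, and the trial checks exactly the clauses of $\cS\setminus\{C_s\}$. We treat correctness first.

\begin{observation}\label{obs:T}
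For $\eps,\delta\in(0,3/4)$, we have $T=\Theta(\log(1/\delta)/\eps^2)$.
\end{observation}
\begin{proof}
For $|t|\le3/4$, the quantity $-\log f(t)=\int_0^t\frac{u\,du}{(1-u)^2}$ lies between $t^2/8$ and $8t^2$. Hence $\log(2/\delta)/(8\eps^2)\le T\le\lceil8\log(2/\delta)/\eps^2\rceil$.
\end{proof}

\begin{lemma}\label{lem:rank}
For every fixed $\pi$, a trial succeeds with probability $p$, and it reaches $C_s$ with probability at most $p(2+\log(1/p))$.
\end{lemma}
\begin{proof}
Let $L$ be the number of true clauses, and let $C_s$ be the $K$th of them in the order $\pi$. The trial succeeds exactly when $R\ge L$, and it reaches $C_s$ exactly when $R\ge K$. The two probabilities are thus $\E[1/L]$ and $\E[1/K]$.

By~\eqref{eq:KL}, a model $\alpha$ with $L$ true clauses occurs together with each value $K=1,\dots,L$ with probability $\rho(\alpha)/\rho(\Phi)$. Summing over $\alpha$ gives
\begin{equation}\label{eq:rank}
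\E[1/L]=\Pr(K=1)=p,\qquad \Pr(K=k)\le p\quad\text{for all }k.
\end{equation}
The values $K>1/p$ contribute at most $p$ to $\E[1/K]$, so
\[
\E[1/K]\le p+\sum_{k\le1/p}\frac pk\le p\bigl(2+\log(1/p)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pac}
Let $\eps,\delta\in(0,3/4)$. For every fixed $\pi$, the Main Algorithm returns an $(\eps,\delta)$ approximation of $\mu$, and $\E[N]=T/p=\Theta\bigl(\frac{\log(1/\delta)}{p\eps^2}\bigr)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rank}, the final value of $N$ is a sum of $T$ independent copies of a geometric variable $G$ with mean $1/p$. Together with Observation~\ref{obs:T}, this gives $\E[N]$. For $t<1$ we have $e^{-tp}\ge1-tp>1-p$, and so
\[
\E[e^{tpG}]=\frac{p}{e^{-tp}-1+p}\le\frac1{1-t}.
\]
Markov's inequality for $e^{tpN}$ now gives $\Pr\bigl(tpN\ge\frac{tT}{1-t}\bigr)\le f(t)^T$. For $t=\eps$ this event is $\hat\mu\le(1-\eps)\mu$, and for $t=-\eps$ it is $\hat\mu\ge(1+\eps)\mu$. The two bounds sum to at most $\delta$.
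\end{proof}

We turn to the complexity. The next lemma is the main step.

\begin{lemma}\label{lem:charge}
Let the cost of a clause be either $c(C)=W(C)$ for all $C$, or $c(C)=1$ for all $C$. If $\pi$ is generated by P1, then
\[
\E[c(\cS)]\le\frac{2\,c(\Phi)}{1-\beta}\,\Pr(C_s\in\cS).
\]
The same holds conditioned on any value of $R$.
\end{lemma}
\begin{proof}
Fix $C_s$, $\nu$ and $R$, so that only $\pi$ is random. Let $A_j$ be the event that the trial reaches $\pi(j)$ and $C_s\notin\{\pi(1),\dots,\pi(j-1)\}$. This event is determined by $\pi(1),\dots,\pi(j-1)$. Condition on any such prefix for which $A_j$ holds, and consider round $j$ of P1. We have $C_s\in\cC$ and $q\le\beta$, and for either cost function $q\,c(H)\le\beta\,c(\cC)/|\cC|$. Under this conditioning, therefore,
\[
\E[c(\pi(j))]\le\frac{(1+\beta)\,c(\Phi)}{|\cC|},
\qquad
\Pr(\pi(j)=C_s)\ge\frac{1-\beta}{|\cC|}.
\]
Eliminating $|\cC|$ and averaging over prefixes gives
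\[
\E\bigl[c(\pi(j))\,\mathbf 1_{A_j}\bigr]\le\frac{1+\beta}{1-\beta}\,c(\Phi)\,\Pr\bigl(A_j\text{ and }\pi(j)=C_s\bigr).
\]
Sum over $j$. On the left we get the expected cost of the reached clauses that come no later than $C_s$. The events on the right partition the event $C_s\in\cS$. Clauses after $C_s$ are reached only if $C_s\in\cS$, so they add at most $c(\Phi)\Pr(C_s\in\cS)$. Finally, $\frac{1+\beta}{1-\beta}+1=\frac2{1-\beta}$.
\end{proof}

\begin{theorem}\label{thm:trial}
Averaged over $\pi$, one trial has expected work $O(mwp\log(2/p))$ and expected randomness complexity $O(\min\{n,\ mp\log(2/p)\log(1/b)\})$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:rank} and~\ref{lem:charge} give
\[
\E[W(\cS)]=O(mwp\log(2/p)),\qquad \E[|\cS|]=O(mp\log(2/p)).
\]
Whether a clause is checked is decided before the check begins. So Lemma~\ref{lem:check} yields all the stated bounds for the calls to P0.

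Writing the literals of $C_s$, and erasing $\nu$ at the end, takes $O(W(C_s)+W(\cS))$ work, where $\E[W(C_s)]\le mwp$ by~\eqref{eq:p}. Drawing $C_s$ and $R$ takes $O(\log(2m))$ expected work and bits (Section~\ref{sec:data}). This is $O(n)$ because $m\le3^n$. It is also $O(mp\log(2/p))$, because $\log(2m)=\log(mp)+\log(2/p)$ and $mp\ge1$.
\end{proof}

\begin{theorem}\label{thm:main}
For $\eps,\delta\in(0,3/4)$ and weights in $[b,1-b]$, the Main Algorithm has expected work
\[
O\Bigl(\frac{mw\log(2/p)\log(1/\delta)}{\eps^2}\Bigr)
\]
and expected randomness complexity
\[
O\Bigl(\frac{\min\{n/p,\ m\log(2/p)\log(1/b)\}\log(1/\delta)}{\eps^2}+m\log m\Bigr).
\]
\end{theorem}
\begin{proof}
Let $X$ be the work, or the number of bits, of one trial. Given $\pi$, the trials are independent and identically distributed, and the event $N\ge i$ depends only on the first $i-1$ of them. Their total cost thus has conditional expectation
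\[
\sum_{i\ge1}\Pr(N\ge i\mid\pi)\,\E[X\mid\pi]=\frac Tp\,\E[X\mid\pi].
\]
Average over $\pi$, and apply Theorem~\ref{thm:trial} and Observation~\ref{obs:T}. The setup adds $O(mw+T)$ work and $O(1+m\log m)$ bits in expectation (Section~\ref{sec:data}), which is within the stated bounds.
\end{proof}

This completes the proof of the result of BHS. In Lemma~\ref{lem:rank}, the logarithm comes from trials that reach $C_s$ and nevertheless fail. The zero-one estimator of \citet{KL} has no such trials: it checks the clauses that precede $C_s$, fails at the first true one, and succeeds if there is none. Using it with the ordering $\pi$ gives a better bound.

\begin{theorem}\label{thm:variant}
Replace Lines~\ref{line:R}--\ref{line:Y} of the Main Algorithm by this test, increasing $Y$ on success. Under the hypotheses of Theorem~\ref{thm:main}, the resulting algorithm gives an $(\eps,\delta)$ approximation. It can be implemented with expected work $O(mw\log(1/\delta)/\eps^2)$ and expected randomness complexity
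\[
O\Bigl(\frac{\min\{n/p,\ m\log(1/b)+\log(2m)/p\}\log(1/\delta)}{\eps^2}+m\log m\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Data structures and implementation notes}\label{sec:data}

Here we verify the routine costs used above.

We find $T$ in $O(T)$ work by trying successive integers. Computing the weights $\rho(C)$ and their prefix sums, storing the clauses in the order $\pi$, and allocating an array for $\nu$ take $O(mw)$ work. BHS also sort by width to obtain $\pi_{\mathrm h}$, and they relabel and sort the variables for memory locality. With bucket sort these steps take $O(mw)$ work, and they do not affect our analysis.

For P1, keep $\cC$ in an array, record the position of each clause, and delete by swapping with the last entry. Maintain the total $W(\cC)$, and find $H$ with a pointer that only moves forward in $\pi_{\mathrm h}$. A round needs one comparison of a fresh $U$ with $q$ and at most one uniform index. Rejection sampling produces the index from at most two words of $\lceil\log_2|\cC|\rceil$ bits in expectation. So P1 takes $O(m)$ work and $O(1+m\log m)$ bits in expectation.

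To draw $C_s$, locate a fresh $U$ among the normalized prefix sums by binary search, using at most $\lceil\log_2m\rceil$ comparisons. For $R$ we take $\lfloor1/U\rfloor$ with another fresh $U$. Only $\min\{R,m\}$ matters, since $\ell\le m$. We find it by comparing $U$ with $1/2,1/3,\dots,1/m$ until $U$ is the larger, which takes $\sum_{r<m}1/r$ comparisons in expectation. Both draws thus take $O(\log(2m))$ expected work and bits.

\section{Discussion}\label{sec:disc}

Two examples, both with all weights $1/2$, show the limits of Theorem~\ref{thm:main}.

\paragraph{The logarithmic factor.} Let $\Phi=y_1\vee\dots\vee y_m$, so that $w=1$ and $p\le2/m$. Every trial of the Main Algorithm checks at least $\min\{R,m-1\}$ clauses, and this has mean at least $\log m$. The expected work is therefore $\Omega(Tm\log m)$, which matches Theorem~\ref{thm:main}. The algorithm of Theorem~\ref{thm:variant} needs only $O(Tm)$ work on this formula.

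\paragraph{The mixing rate.} Let $\pi_{\mathrm h}$ list the clauses $x\wedge y_i$ for $i\le m/2$, followed by the clauses $\neg x\wedge y_i$ for $i\le m/2$. All widths are equal, so $\beta=1$ would give $\pi=\pi_{\mathrm h}$. With probability $1/2$ a trial picks $C_s$ from the second group, and it then checks the whole first group. Since $p\le4/m$, the expected work would be $\Omega(Tm^2)$. Hence the theorem requires $\beta<1$.

\appendix

\section{Proof of Theorem~\ref{thm:variant}}\label{app}

The modified trial succeeds exactly when $K=1$. By~\eqref{eq:rank} this has probability $p$ for every $\pi$, so the proof of Theorem~\ref{thm:pac} applies unchanged.

Every clause that the modified trial checks would be reached by an original trial with $R=1$. Given $R=1$, we have $\Pr(C_s\in\cS)=\Pr(K=1)=p$. By Lemma~\ref{lem:charge}, the checked clauses have expected number $O(mp)$ and expected total width $O(mwp)$. By Lemma~\ref{lem:check}, the checks take $O(mwp)$ work and $O(\min\{n,\ mp\log(1/b)\})$ bits in expectation. Writing and erasing $\nu$ take $O(mwp)$ expected work, as in Theorem~\ref{thm:trial}.

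To draw $C_s$ we now use the alias method \citep{Walker,Vose}. After $O(m)$ preprocessing, it samples any given distribution on $m$ items using one uniform index, one biased coin and $O(1)$ further work. In expectation this takes $O(1)$ work, which is $O(mwp)$, and $O(\log(2m))$ bits, which is $O(n)$. Multiplying by $T/p$ and adding the setup cost, as in Theorem~\ref{thm:main}, finishes the proof.\qed

\end{document}
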